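\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\stab}{stab}

\title{\Large\bf On the Approximability of Stabilizing\\ Flow Games with Public Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A flow game with public arcs may have an empty core. We ask how many players must be excluded so that the others can give every coalition at least a $1/\lambda$ fraction of its worth. Networks are directed, capacities are one, and each player owns one arc. For every fixed rational $\lambda\geq 1$, we approximate the minimum in polynomial time within the factor
\[
\frac{\lfloor\lambda\rfloor+1}{\lfloor\lambda\rfloor+1-\lambda},
\]
and we prove that achieving any smaller constant factor is NP-hard. This threshold equals $2$ for the core. It tends to infinity as $\lambda$ approaches an integer from below, and drops to $\lambda+1$ at that integer. For the core, we also allow public arcs to be removed. The threshold is then exactly $3$, and we determine it for weighted removals as well. If only public arcs may be removed, then for every fixed $\xi\in(0,1)$ the problem is NP-hard to approximate within $|E|^{1-\xi}$, where $E$ is the arc set.
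\end{abstract}

\section{Introduction}

In a flow game, the players own arcs of a network and a coalition earns the value of the largest flow it can route. When every arc has an owner, paying the arcs of a minimum cut divides the revenue so that no coalition wishes to leave \cite{KZ82}. Public arcs, which any coalition may use for free, can destroy this stability. Several disjoint coalitions may each count on the same public arc, and their claims may then add up to more than the network can carry. For unit capacities, Reijnierse et al.\ \cite{RMPT96} proved that the core is non-empty exactly when some minimum cut avoids the public arcs.

Earlier work responds to an empty core by asking less of the allocation. Let $\sigma_E$ be the maximum flow value and let $\sigma_N$ be the minimum size of a cut consisting of private arcs. Liu, Xiao, Lu and Fang \cite{LXLF24} showed that the largest fraction of its worth that can be guaranteed to every coalition is $\sigma_E/\sigma_N$, and they computed the nucleon. Lu, Xiao and Fang \cite{LXF26} computed the least core and the nucleolus, removing the assumption of a non-empty core made in \cite{PRB06}. A second response is an outside subsidy, studied for threshold flow games in \cite{RBMR09}. A third is to remove a small part of the network, called a stabilizer. This approach has been developed for matching games. There, finding a minimum set of edges to remove is NP-hard \cite{BCKPS15}, while a minimum set of players can be found in polynomial time \cite{AHS18,IKKKO17}. Weighted and capacitated matching games are treated in \cite{KS20,GSV22}. To our knowledge, stabilizers have not been considered for flow games with public arcs.

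This paper starts from the formula of \cite{LXLF24}. If coalitions insist on a $1/\lambda$ fraction of their worth and $\sigma_E/\sigma_N$ falls short of it, how many players have to be excluded? Excluding a player can lower both $\sigma_E$ and $\sigma_N$, so it may help or hurt. For every fixed rational $\lambda\geq1$, we show that the best constant approximation factor attainable in polynomial time is
\begin{equation}\label{eq:rho}
\rho(\lambda)=\frac{\lfloor\lambda\rfloor+1}{\lfloor\lambda\rfloor+1-\lambda},
\end{equation}
unless $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{thm:players}). Guaranteeing $100\%$, $75\%$, $51\%$ and $50\%$ of every coalition's worth leads to the thresholds $2$, $3$, $51$ and $3$, respectively. Thus every relaxation of the core makes the problem harder to approximate, and the dependence on $\lambda$ is neither monotone nor continuous.

For the core itself, that is, for $\lambda=1$, we also settle the removal of public arcs. If removing a private arc costs between $p$ and $1$ and removing a public arc costs at least $q$, the threshold is $\max\{2/p,\,1+2/q\}$ (Theorem \ref{thm:costs}). If no player may be excluded, the trivial factor $|E|$ is essentially the best possible (Theorem \ref{thm:public}).

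The algorithms compare one cut with one maximum flow. The lower bounds all come from a single deterministic reduction, in which a small stabilizer corresponds to a directed cut with many colors in a series-parallel digraph. To show that such cuts are hard to find, we use a standard partition gadget from the hardness of set cover \cite{LY94,Fei98} and compose it recursively, an idea due to Halperin and Krauthgamer \cite{HK03}.

Section \ref{sec:prelim} fixes the notation and introduces the auxiliary problem on colored digraphs. Section \ref{sec:upper} constructs small stabilizers. Section \ref{sec:network} analyzes the networks used in the reduction. Section \ref{sec:main} states and proves the three theorems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Cooperative game theory}

A \emph{game} $\Gamma=(N,\gamma)$ assigns a worth $\gamma(S)$ to each \emph{coalition} $S\subseteq N$, with $\gamma(\emptyset)=0$. We write $x(S)=\sum_{i\in S}x_i$. An \emph{allocation} is a vector $\boldsymbol{x}\in\mathbb{R}^N_{\geq0}$ with $x(N)=\gamma(N)$. As in \cite{LXLF24}, the \emph{$\epsilon$-approximate core} $\mathcal{C}_\epsilon(\Gamma)$ consists of the allocations with $x(S)\geq(1+\epsilon)\gamma(S)$ for all $S\subseteq N$. The \emph{core} is $\mathcal{C}_0(\Gamma)$.

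Throughout, $\epsilon\in(-1,0]$ is a fixed rational number, and
\[
\lambda=\frac{1}{1+\epsilon},\qquad j=\lfloor\lambda\rfloor+1,\qquad \rho=\frac{j}{j-\lambda}.
\]
Then $j\geq2$ and $0<j-\lambda\leq1$, and
\begin{equation}\label{eq:rho.facts}
\frac1\rho=1-\frac{\lambda}{j},\qquad \rho=1+\frac{\lambda}{j-\lambda}\geq1+\lambda .
\end{equation}

\subsection{Flow game and stabilizers}

Let $D=(V,E;s,t)$ be a directed network with unit capacities, possibly with parallel arcs. Its arcs are partitioned into \emph{private arcs} $N$, which are the players, and \emph{public arcs} $M$. In the \emph{flow game} $\Gamma_D=(N,\gamma)$, the worth $\gamma(S)$ is the maximum number of arc-disjoint $s$-$t$ paths within $S\cup M$. We make the usual assumption, which is preserved when arcs are removed.

\begin{assumption}\label{as:private}
No $s$-$t$ path consists of public arcs only.
\end{assumption}

We do not need every arc to lie on an $s$-$t$ path, but the networks in our reductions have this property too.

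A \emph{cut} is an arc set meeting all $s$-$t$ paths, and it is \emph{private} if it is contained in $N$. For a vertex set $W$, let $\delta^+(W)$ be the set of arcs leaving $W$. Let $\sigma_E(D)$ and $\sigma_N(D)$ be the minimum sizes of a cut and of a private cut. By Menger's theorem \cite{Sch03}, $\sigma_E(D)=\gamma(N)$, and $\sigma_N(D)$ is the maximum number of $s$-$t$ paths no two of which share a private arc. The \emph{deficit} of $D$ is
\[
\Delta(D)=\sigma_N(D)-\lambda\,\sigma_E(D).
\]

\begin{lemma}[Liu et al.\ \cite{LXLF24}; Reijnierse et al.\ \cite{RMPT96} for $\epsilon=0$]\label{lem:criterion}
$\mathcal{C}_\epsilon(\Gamma_D)\neq\emptyset$ if and only if $\Delta(D)\leq0$.
\end{lemma}
\begin{proof}
We include the short argument. There are $\sigma_N(D)$ disjoint coalitions of worth at least one. Hence any $\boldsymbol{x}\in\mathcal{C}_\epsilon(\Gamma_D)$ gives $\sigma_E(D)=x(N)\geq\sigma_N(D)/\lambda$. Conversely, let $\Delta(D)\leq0$ and let $B$ be a minimum private cut. If $B=\emptyset$, the zero allocation works. Otherwise, divide $\sigma_E(D)$ equally among the arcs of $B$. Then $x(S)\geq|S\cap B|/\lambda\geq\gamma(S)/\lambda$ for all $S$.
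\end{proof}

An arc set $X\subseteq E$ is an \emph{$\epsilon$-stabilizer} if $\mathcal{C}_\epsilon(\Gamma_{D-X})\neq\emptyset$, or equivalently if $\Delta(D-X)\leq0$. For $X\subseteq N$, the game $\Gamma_{D-X}$ is the subgame of $\Gamma_D$ on $N\setminus X$. Let $\stab_\epsilon(D)$ be the minimum size of an $\epsilon$-stabilizer contained in $N$. Such a stabilizer exists, since removing $N$ leaves the zero game.

For example, take public arcs $sa$, $ba$, $bt$, two private arcs $sb$ and two private arcs $at$. Then $(\sigma_N,\sigma_E)=(4,3)$. Excluding any one player gives $(3,2)$, and excluding one player of each pair gives $(2,2)$. So $\stab_0(D)=2$, although $\sigma_N-\sigma_E=1$.

\subsection{Auxiliary problem}

A \emph{series-parallel digraph} $H$, with source $r$ and sink $z$, is built from single arcs by series and parallel compositions. A \emph{dicut} of $H$ is a set $\delta^+(U)$ such that $r\in U$, $z\notin U$ and no arc enters $U$. Every vertex lies on an $r$-$z$ path, and such a set $U$ is closed under taking predecessors. Hence a dicut of a series composition is a dicut of one of the parts, and a dicut of a parallel composition is a union of one dicut from each part.

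A \emph{colored digraph of width $g$} is a series-parallel digraph in which every dicut has exactly $g$ arcs, together with a coloring of its arcs that uses exactly $g$ colors. We call it \emph{rich} if some dicut contains all $g$ colors, and \emph{$\mu$-poor} if every dicut contains at most $\mu g$ colors.

We compare these two cases by a reduction from \emph{label cover}. An instance is a bipartite graph with edge set $F$ and no isolated vertices, an alphabet $\Sigma$, and a map $\pi_f:\Sigma\to\Sigma$ for each $f\in F$. A labeling $\ell$ of the vertices by $\Sigma$ \emph{satisfies} an edge $f$ with left end $u$ and right end $v$ if $\pi_f(\ell(u))=\ell(v)$.

\begin{lemma}[PCP theorem and parallel repetition \cite{ALMSS98,AS98,Raz98}]\label{lem:labelcover}
For every $\zeta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish label cover instances in which some labeling satisfies all edges from those in which every labeling satisfies at most $\zeta|F|$ edges.
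\end{lemma}

\begin{lemma}\label{lem:colors}
For every fixed $\mu\in(0,1)$, it is NP-hard to distinguish rich colored digraphs from $\mu$-poor ones.
\end{lemma}
\begin{proof}
Let $R=\lceil2/\mu\rceil$ and $h=8R^2$, and take an instance from Lemma \ref{lem:labelcover} with $\zeta=1/(2R)$. Put $\Omega=F\times\{0,1\}^\Sigma$. For a vertex $v$ and a label $a$, define
\[
\Omega(v,a)=
\begin{cases}
\{(f,y)\in\Omega: v\in f,\ y_{\pi_f(a)}=1\} & \text{if $v$ is a left vertex},\\
\{(f,y)\in\Omega: v\in f,\ y_a=0\} & \text{if $v$ is a right vertex}.
\end{cases}
\]
This set has size $\deg(v)2^{|\Sigma|-1}$, so $\sum_v|\Omega(v,\ell(v))|=|\Omega|$ for every labeling $\ell$. Every $(f,y)$ lies in some $\Omega(v,a)$: use the right end of $f$ if $y$ has a zero, and the left end otherwise.

We define digraphs $H_i$ whose colors are the words in $\Omega^i$. Let $H_0$ be one arc, colored by the empty word. For $\omega\in\Omega$, let $\omega H_i$ be a copy of $H_i$ with $\omega$ prefixed to every color. To obtain $H_{i+1}$, first form a \emph{block} for each pair $(v,a)$ by composing new copies $\omega H_i$, $\omega\in\Omega(v,a)$, in parallel. Then compose the blocks of each vertex $v$ in series, and finally compose the results in parallel over all $v$.

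A dicut of $H_{i+1}$ is given by a labeling $\ell$ together with a dicut of every copy of $H_i$ in the blocks $(v,\ell(v))$. By induction, $H_i$ is a colored digraph of width $|\Omega|^i$. The reduction outputs $H_h$. It has $(|\Omega||\Sigma|)^h$ arcs, which is polynomial because $h$ and $\Sigma$ are fixed.

If $\ell$ satisfies all edges, the sets $\Omega(v,\ell(v))$ partition $\Omega$. Using $\ell$ at every level gives a dicut with all colors, so $H_h$ is rich.

Now suppose that no labeling satisfies more than $|F|/(2R)$ edges, and fix a dicut $C$ of $H_h$. For $w\in\Omega^i$, let $Z(w)$ count the copies of $H_{h-i}$ in the construction that carry the prefix $w$ and meet $C$. Then $Z=1$ on the empty word, and a color $w\in\Omega^h$ occurs in $C$ exactly when $Z(w)>0$.

Let $i<h$, $w\in\Omega^i$ and $k=Z(w)$. Each of the $k$ copies meets $C$ in a dicut, and so determines a labeling. Call these labelings $\ell_1,\dots,\ell_k$. For $\omega=(f,y)$, where $f$ has left end $u$ and right end $v$, we have
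\begin{equation}\label{eq:step}
Z(w\omega)=\sum_{n=1}^k\bigl(y_{\pi_f(\ell_n(u))}+1-y_{\ell_n(v)}\bigr).
\end{equation}
Thus $Z(w\omega)\leq2k$, and its mean over a uniformly random $\omega$ is $k$.

Suppose that $0<k<R$. For each $n$, the labeling that uses $\ell_1$ on the left and $\ell_n$ on the right satisfies at most $|F|/(2R)$ edges. So at least half of the edges have $\pi_f(\ell_1(u))\notin\{\ell_1(v),\dots,\ell_k(v)\}$. For such an edge, flipping the bit $y_{\pi_f(\ell_1(u))}$ changes the sum in \eqref{eq:step}. Consequently,
\begin{equation}\label{eq:move}
\Pr_\omega[Z(w\omega)\neq k]\geq\tfrac14\qquad\text{if }0<k<R .
\end{equation}

Choose a color uniformly at random, and let $Z_i$ be the value of $Z$ on its prefix of length $i$. Then $Z_0,\dots,Z_h$ is an integer-valued martingale that starts at $1$ and stays at $0$ once it gets there. Let $Y_0,\dots,Y_h$ be this martingale stopped when it first leaves $\{1,\dots,R-1\}$. We have $0\leq Y_h\leq2R$ and $\mathbb{E}Y_h=1$. Hence $\Pr[Y_h\geq R]\leq1/R$ and $\mathbb{E}Y_h^2\leq2R$. By the orthogonality of martingale increments and \eqref{eq:move},
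\[
2R\geq\sum_{i=0}^{h-1}\mathbb{E}(Y_{i+1}-Y_i)^2\geq\frac14\sum_{i=0}^{h-1}\Pr[0<Y_i<R]\geq\frac h4\Pr[0<Y_h<R].
\]
So $\Pr[0<Y_h<R]\leq1/R$. It follows that $\Pr[Z_h>0]\leq\Pr[Y_h>0]\leq2/R\leq\mu$, and $H_h$ is $\mu$-poor.
\end{proof}

\section{Small stabilizers of $\Gamma_D$}\label{sec:upper}

We first show that the deficit determines $\stab_\epsilon(D)$ up to the factor $\rho$ and an additive constant.

\begin{lemma}\label{lem:greedy}
We have $\stab_\epsilon(D)\geq\Delta(D)$. If $\Delta(D)>0$, an $\epsilon$-stabilizer $X\subseteq N$ with $|X|<\rho\,\Delta(D)+\lambda+1$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Write $\Delta=\Delta(D)$. Removing a private arc lowers $\sigma_N$ by at most one and does not raise $\sigma_E$. This proves the lower bound.

For the upper bound, compute a minimum private cut $B$ and a set $\mathcal{P}$ of $\sigma_E(D)$ arc-disjoint $s$-$t$ paths. For $X\subseteq B$, let $h(X)$ be the number of paths of $\mathcal{P}$ that meet $X$. In $D-X$, the set $B\setminus X$ is a private cut and the other paths of $\mathcal{P}$ survive. Hence $X$ is an $\epsilon$-stabilizer whenever
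\begin{equation}\label{eq:sufficient}
|X|-\lambda h(X)\geq\Delta .
\end{equation}

Call a path of $\mathcal{P}$ \emph{heavy} if it has at least $j$ arcs in $B$. Form a list $L$ that starts with the arcs of $B$ on no path of $\mathcal{P}$ and continues with the arcs of $B$ on heavy paths, one path after another. Every other path has at most $\lambda$ arcs in $B$. So $|B\setminus L|\leq\lambda(\sigma_E(D)-h(L))$, which says that $L$ satisfies \eqref{eq:sufficient}.

Let $X$ be the shortest prefix of $L$ that satisfies \eqref{eq:sufficient}, and let $h=h(X)$. It is non-empty, and dropping its last arc shows that $|X|<\Delta+1+\lambda h$. If $h\geq1$, the prefix that ends just before the $h$-th heavy path has at least $j(h-1)$ arcs and violates \eqref{eq:sufficient}. Thus $(j-\lambda)(h-1)<\Delta$, and this is also true for $h=0$. By \eqref{eq:rho.facts},
\[
|X|<\Delta+1+\lambda+\frac{\lambda\Delta}{j-\lambda}=\rho\Delta+\lambda+1 .\qedhere
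\]
\end{proof}

For the core, a similar argument handles costs and public arcs. Let $c:E\to\mathbb{Q}_{>0}\cup\{\infty\}$ be a cost function with $c(e)\leq1$ for $e\in N$. For a cut $B$, define
\[
\Phi(B)=c(B\cap M)+2\bigl(|B|-\sigma_E(D)\bigr),
\]
and let $\Phi^*$ be the minimum of $\Phi$ over all cuts. It is finite by Assumption \ref{as:private}.

\begin{lemma}\label{lem:costs}
A $0$-stabilizer of cost at most $\Phi^*$ can be found in polynomial time. Every $0$-stabilizer $X$ satisfies $\Phi^*\leq c(X\cap M)+2|X|$.
\end{lemma}
\begin{proof}
A cut $B$ with $\Phi(B)=\Phi^*$ is a minimum cut for the capacities $2$ on $N$ and $2+c(e)$ on $M$. Take $\sigma_E(D)$ arc-disjoint $s$-$t$ paths. Let $B_1$ consist of the arcs that are the only arc of $B$ on one of these paths. Each of the other paths has at least two arcs in $B$, so $|B|\geq|B_1|+2(\sigma_E(D)-|B_1|)$. Equivalently,
\[
|B\setminus B_1|\leq2\bigl(|B|-\sigma_E(D)\bigr).
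\]
Remove all arcs of $B$ except those in $B_1\cap N$. The cost is at most $c(B\cap M)+|B\setminus B_1|\leq\Phi^*$. In the remaining network, $B_1\cap N$ is a private cut and its $|B_1\cap N|$ paths survive. So the removed set is a $0$-stabilizer.

Now let $X$ be any $0$-stabilizer, and let $B'$ be a minimum private cut of $D-X$. Then $|B'|=\sigma_E(D-X)\leq\sigma_E(D)$. The set $X\cup B'$ is a cut of $D$, and $\Phi(X\cup B')\leq c(X\cap M)+2|X|$.
\end{proof}

\section{The network of a colored digraph}\label{sec:network}

Let $H$ be a colored digraph of width $g$, with source $r$ and sink $z$, and let $m$ be a positive integer. We build a network $D(H,m)$ with source $s$, sink $t$ and a further vertex $o$. It has four kinds of parts.

\begin{itemize}
\item \emph{Lanes.} Each arc $e$ of $H$ gives a path $o\to u_e\to v_e\to t$ through two new vertices. Its first and last arcs are private. Its middle arc is the \emph{special arc} of $e$.

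\item \emph{Colors.} Each color $i$ gives two new vertices $a_i$ and $b_i$. There are $m$ public arcs $oa_i$ and $m+1$ private arcs $a_it$. There are $m+1$ private arcs $ob_i$ and $m$ public arcs $b_it$. For each arc $e$ of color $i$, there is one public arc $u_ea_i$ and one public arc $b_iv_e$.

\item \emph{Links.} Say that $u_e$ \emph{represents} the tail of $e$, that $v_e$ represents the head of $e$, that $o$ represents $r$ and that $t$ represents $z$. A \emph{link} is a pair $(v_e,u_e)$, or an ordered pair $(y,y')$ of distinct representatives of one vertex of $H$ with $y\neq t$ and $y'\neq o$. Each link $(y,y')$ gives two new vertices $\alpha$ and $\beta$, and five bundles of $m$ parallel arcs. The bundles $o\alpha$ and $\beta t$ are private. The bundles $y\alpha$, $\alpha\beta$ and $\beta y'$ are public.

\item \emph{Entrance.} If $H$ has $n_H$ arcs and there are $n_L$ links, put
\[
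K=n_H+mn_L+2(m+1)g .
\]
There are $2K$ private arcs $so$.
\end{itemize}

In the \emph{private version} of $D(H,m)$ all special arcs are private, and in the \emph{public version} they are all public. All other arcs are called \emph{ordinary}. We identify each arc of $H$ with its special arc. The entrance ensures Assumption \ref{as:private}.

The vertex $a_i$ lacks one unit of supply and $b_i$ has one unit too many. A lane of color $i$ can repair both defects by giving up its special arc. The links force the special arcs in a small cut to form a dicut of $H$. They cannot pass spare flow between lanes, because each bundle $\alpha\beta$ is already filled by the link's own paths.

Call a vertex set $W$ \emph{regular} if $s,o\in W$, $t\notin W$, no ordinary public arc leaves $W$, and the two vertices $\alpha,\beta$ of each link lie on the same side of $W$.

\begin{lemma}\label{lem:regular}
Let $W$ be regular. Then $W$ contains every $a_i$ and no $b_i$, no special arc enters $W$, and the special arcs leaving $W$ form a dicut of $H$. Moreover, $|\delta^+(W)|=K$. Every dicut of $H$ arises from a regular set.
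\end{lemma}
\begin{proof}
The public arcs $oa_i$ and $b_it$ give $a_i\in W$ and $b_i\notin W$. For each link $(y,y')$, the public path $y\alpha\beta y'$ shows that $y\in W$ implies $y'\in W$. Hence all representatives of a vertex of $H$ lie on one side of $W$, with those of $r$ inside and those of $z$ outside. The links $(v_e,u_e)$ show that no special arc enters $W$. So the special arcs leaving $W$ form a dicut. The set $\delta^+(W)$ consists of one arc from each lane, one private bundle from each link and both private bundles of each color. Its size is therefore $K$.

Conversely, let $\delta^+(U)$ be a dicut of $H$. Take $s$, all $a_i$ and all representatives of vertices in $U$. Add the vertices $\alpha,\beta$ of each link $(y,y')$ for which $y$ has been taken. For such a link $y'$ has been taken too, so the resulting set is regular.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $D=D(H,m)$.
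\begin{enumerate}[label=\roman*\emph{)}]
\item In both versions, $\sigma_E(D)=K-g$. In the private version, $\sigma_N(D)=K$.
\item If a dicut $C$ contains all colors, then $\sigma_N(D-C)=\sigma_E(D-C)=K-g$ in both versions.
\end{enumerate}
\end{lemma}
\begin{proof}
The entrance has enough arcs for all path families below, so we describe the paths from $o$ onward. Let $A$ contain exactly one arc of $H$ of each color. Take the $n_H-g$ lanes of the arcs outside $A$, and $m$ paths $o\alpha\beta t$ for each link. For each color $i$, take $m$ paths $oa_it$, $m$ paths $ob_it$, and the two paths $ou_ea_it$ and $ob_iv_et$, where $e\in A$ has color $i$. These are $K-g$ arc-disjoint paths in $D-A$. On the other hand, exactly $n_H+mn_L+(2m+1)g=K-g$ arcs leave the set consisting of $s$, $o$ and all vertices $\alpha$. Hence
\begin{equation}\label{eq:flowvalue}
\sigma_E(D-A)=\sigma_E(D)=K-g .
\end{equation}

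Next take all lanes, $m$ paths for each link, and $m+1$ paths $oa_it$ and $m+1$ paths $ob_it$ for each color. These $K$ paths can be chosen to share no private arc, so $\sigma_N(D)\geq K$. In the private version, any regular set gives a private cut of size $K$. This proves i).

In ii), the dicut $C$ has exactly one arc of each color, so \eqref{eq:flowvalue} applies with $A=C$. If $W$ is a regular set for $C$, then $\delta^+(W)\setminus C$ is a private cut of $D-C$ of size $K-g$.
\end{proof}

The next lemma is the main step of the reduction. Each color missed by the dicut keeps one unit of the gap $\sigma_N-\sigma_E$ open, and closing that unit takes two players.

\begin{lemma}\label{lem:sound}
Let $H$ be $\mu$-poor and let $D=D(H,m)$, in either version. Suppose that $X\subseteq E$ contains fewer than $m$ ordinary arcs and that $\sigma_N(D-X)\leq K$. Then there is a set $Y\subseteq X$ of ordinary private arcs such that
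\[
\sigma_N(D-X)\leq K-|Y|
\qquad\text{and}\qquad
\sigma_N(D-X)-\sigma_E(D-X)\geq(1-\mu)g-\frac{|Y|}{2}.
\]
In the public version, $X$ also contains at least $g$ special arcs.
\end{lemma}
\begin{proof}
Let $B$ be a minimum private cut of $D-X$, and let $W$ be the set of vertices reachable from $s$ in $D-X-B$. Then $t\notin W$. The set $\delta^+(W)\setminus X$ is a cut of $D-X$ contained in $B$, so it equals $B$. In particular, every public arc leaving $W$ belongs to $X$.

We claim that $W$ is regular. More than $2K-m\geq K$ entrance arcs lie outside $X$, and $|B|\leq K$, so $o\in W$. No bundle of $m$ ordinary public arcs leaves $W$. Hence $a_i\in W$ and $b_i\notin W$ for all $i$, and the single arcs $u_ea_i$ and $b_iv_e$ do not leave $W$ either. In each link, $\alpha\in W$ implies $\beta\in W$ because $\alpha\beta$ is a public bundle. The converse holds because $\beta$ can only be reached through $\alpha$. This proves the claim.

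Let $C$ be the dicut given by Lemma \ref{lem:regular}. In the public version $C\subseteq X$, which proves the last assertion. Let $Y$ be the set of ordinary arcs in $X\cap\delta^+(W)$. These arcs are private, and $|B|\leq K-|Y|$. Each of them either leaves $o$ or enters $t$, and none does both. Partition $Y$ accordingly into $Y_o$ and $Y_t$.

Let $I$ be the set of colors missing from $C$, so that $|I|\geq(1-\mu)g$. Let $V_I$ consist of the vertices $u_e$ and $v_e$ of all arcs $e$ with color in $I$. For each such arc, $u_e$ and $v_e$ lie on the same side of $W$. We construct two cuts of $D-X$.

First let $T$ consist of those vertices of $W$ that belong to $V_I$, or are the vertex $\beta$ of a link, or equal $a_i$ for some $i\in I$. Suppose that $T$ contains $k$ vertices $\beta$ and $l$ pairs $u_e,v_e$, and put $n_T=mk+l+m|I|$. Exactly $n_T+|I|$ private arcs go from $T$ to $t$, and all but at most $|Y_t|$ of them belong to $B$.

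At most $n_T$ arcs go from $W\setminus T$ to $T$. Indeed, the bundles $\alpha\beta$, the arcs $ou_e$ and the bundles $oa_i$ account for $n_T$ arcs. Any other arc with its head in $T$ has its tail at a vertex $\beta$, in $V_I$, or at a vertex $b_i$. Such a tail lies in $T$ or outside $W$. Therefore
\begin{equation}\label{eq:cut.one}
\sigma_E(D-X)\leq|\delta^+(W\setminus T)\setminus X|\leq|B|-|I|+|Y_t| .
\end{equation}

Second, let $T'$ consist of those vertices outside $W$ that belong to $V_I$, or are the vertex $\alpha$ of a link, or equal $b_i$ for some $i\in I$. Suppose that $T'$ contains $k'$ vertices $\alpha$ and $l'$ pairs $u_e,v_e$, and put $n_{T'}=mk'+l'+m|I|$. Exactly $n_{T'}+|I|$ private arcs go from $o$ to $T'$, and all but at most $|Y_o|$ of them belong to $B$.

At most $n_{T'}$ arcs go from $T'$ to the complement of $W\cup T'$. Indeed, the bundles $\alpha\beta$, the arcs $v_et$ and the bundles $b_it$ account for $n_{T'}$ arcs. Any other arc with its tail in $T'$ has its head at a vertex $\alpha$, in $V_I$, or at a vertex $a_i$. Such a head lies in $W\cup T'$. Therefore
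\begin{equation}\label{eq:cut.two}
\sigma_E(D-X)\leq|\delta^+(W\cup T')\setminus X|\leq|B|-|I|+|Y_o| .
\end{equation}

Averaging \eqref{eq:cut.one} and \eqref{eq:cut.two} gives $|B|-\sigma_E(D-X)\geq|I|-|Y|/2$, as required.
\end{proof}

When $\lambda>1$, the deficit of $D(H,m)$ may be negative. We raise it with a second network, whose own deficit is expensive to remove. For $n\geq1$, the network $P_n$ has $n$ internally disjoint $s$-$t$ paths, called \emph{chains}. Each chain has $2j+1$ arcs, alternately public and private, starting with a public one. There are two more vertices $s'$ and $t'$, public arcs $ss'$ and $t't$, and public arcs $s'u$ and $vt'$ for every private arc $uv$. From $s$, public arcs reach only $s'$ and the tails of private arcs, so Assumption \ref{as:private} holds.

\begin{lemma}\label{lem:padding}
We have $\Delta(P_n)=(j-\lambda)n-\lambda$. Every set $X$ of private arcs of $P_n$ satisfies
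\[
\Delta(P_n-X)\geq\Delta(P_n)-\lambda-|X|/\rho .
\]
\end{lemma}
\begin{proof}
Each private arc $uv$ is the only private arc of the path $ss'uvt't$. Hence $\sigma_N(P_n-X)=jn-|X|$.

The source has $n+1$ outgoing arcs. Since $j\geq2$, one chain can be replaced by two arc-disjoint paths. One leaves the chain for $t'$ after its first private arc, and the other joins it from $s'$ at its last private arc. So $\sigma_E(P_n)=n+1$, which gives the formula for $\Delta(P_n)$.

The set $X$ meets at least $|X|/j$ chains. The arcs $ss'$ and $t't$, together with one arc from each of the other chains, form a cut of $P_n-X$. Hence $\sigma_E(P_n-X)\leq n+2-|X|/j$, and the inequality follows from \eqref{eq:rho.facts}.
\end{proof}

\section{The approximability of stabilizing $\Gamma_D$}\label{sec:main}

We now combine the two preceding sections. The first theorem concerns the exclusion of players.

\begin{theorem}\label{thm:players}
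Fix a rational $\epsilon\in(-1,0]$. Let $\lambda=1/(1+\epsilon)$, and let $\rho=\rho(\lambda)$ be given by \eqref{eq:rho}. For flow games with public arcs on directed unit-capacity networks, the following hold.
\begin{enumerate}[label=\roman*\emph{)}]
\item An $\epsilon$-stabilizer $X\subseteq N$ with $|X|\leq\rho\,\stab_\epsilon(D)$ can be found in polynomial time.
\item For every constant $\rho'$ with $1\leq\rho'<\rho$, it is NP-hard to approximate $\stab_\epsilon(D)$ within the factor $\rho'$.
\end{enumerate}
\end{theorem}
\begin{proof}
For i), we remove the additive term of Lemma \ref{lem:greedy} by partial enumeration, as is customary for knapsack problems \cite{Sah75}. For every $S\subseteq N$ with $|S|\leq2$, extend $S$ to an $\epsilon$-stabilizer by applying Lemma \ref{lem:greedy} to $D-S$, adding nothing if $\Delta(D-S)\leq0$. Return the smallest result.

Let $k=\stab_\epsilon(D)$. If $k\leq2$, the result is optimal. Otherwise, let $S$ consist of two arcs of an optimal solution. Then $0<\Delta(D-S)\leq k-2$ by Lemma \ref{lem:greedy}. The result has size at most
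\[
2+\rho(k-2)+\lambda+1\leq\rho k,
\]
because $2\rho\geq2+2\lambda\geq3+\lambda$ by \eqref{eq:rho.facts}.

For ii), choose $\mu\in(0,1)$ with $\rho(1-3\lambda\mu)>\rho'$. Given a colored digraph $H$ of width $g$, let $m=\lceil\rho g\rceil$, and let $D_1$ be the private version of $D(H,m)$. By Lemma \ref{lem:complete},
\[
\Delta(D_1)=\lambda g-(\lambda-1)K\leq g .
\]
Let $n$ be the largest integer with $\Delta(D_1)+(j-\lambda)n-\lambda\leq g$. Then $n\geq1$, since $j\leq2\lambda$, and $n=O(K)$, since $\lambda$ is fixed. Obtain $D$ from $D_1$ and $P_n$ by identifying their sources and identifying their sinks. Both $\sigma_N$ and $\sigma_E$ are additive over the two parts, also after arcs are removed. By Lemma \ref{lem:padding} and the choice of $n$,
\[
g-1<\Delta(D)\leq g .
\]

Suppose that $H$ is rich. By Lemma \ref{lem:complete}, removing a dicut with all colors lowers $\sigma_N$ by $g$ and preserves $\sigma_E$. Hence $\stab_\epsilon(D)\leq g$.

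Suppose that $H$ is $\mu$-poor. Every dicut has at least one color, so $\mu g\geq1$. Let $X\subseteq N$ be an $\epsilon$-stabilizer of $D$. We show that $|X|>\rho'g$. This is clear if $|X|\geq m$, so assume that $|X|<m$. Let $X_1$ and $X_2$ be the parts of $X$ in $D_1$ and $P_n$. Since $\sigma_N(D_1-X_1)\leq\sigma_N(D_1)=K$, Lemma \ref{lem:sound} gives a set $Y\subseteq X_1$. Writing $\Delta=\lambda(\sigma_N-\sigma_E)-(\lambda-1)\sigma_N$, we obtain
\begin{align*}
\Delta(D_1-X_1)&\geq\lambda\Bigl((1-\mu)g-\frac{|Y|}2\Bigr)-(\lambda-1)(K-|Y|)\\
&=\Delta(D_1)-\lambda\mu g-\Bigl(1-\frac\lambda2\Bigr)|Y|\\
&\geq\Delta(D_1)-\lambda\mu g-\frac{|X_1|}{\rho}.
\end{align*}
The last step uses $1-\lambda/2\leq1-\lambda/j=1/\rho$. Adding the inequality of Lemma \ref{lem:padding} for $X_2$ gives
\[
0\geq\Delta(D-X)\geq g-1-\lambda-\lambda\mu g-\frac{|X|}{\rho}\geq(1-3\lambda\mu)g-\frac{|X|}{\rho}.
\]
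Hence $|X|\geq\rho(1-3\lambda\mu)g>\rho'g$. An approximation within $\rho'$ therefore distinguishes the two cases of Lemma \ref{lem:colors}.
\end{proof}

The second theorem concerns the core and allows every arc to be removed at a cost. The case $p=q=1$ asks for the fewest arcs of either kind and has threshold $3$. The case $p=1$, $q=\infty$ is the exclusion of players again. There, Lemmas \ref{lem:greedy} and \ref{lem:costs} give
\[
\sigma_N(D)-\sigma_E(D)\leq\stab_0(D)\leq2\bigl(\sigma_N(D)-\sigma_E(D)\bigr).
\]

\begin{theorem}\label{thm:costs}
Fix a rational $p\in(0,1]$, and let $q$ be a fixed positive rational or $\infty$. Consider directed unit-capacity networks with removal costs $c$ such that $p\leq c(e)\leq1$ for private arcs and $c(e)\geq q$ for public arcs. A minimum-cost $0$-stabilizer can be approximated in polynomial time within the factor
\[
\max\Bigl\{\frac2p,\ 1+\frac2q\Bigr\},
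\]
and achieving any smaller constant factor is NP-hard.
\end{theorem}
\begin{proof}
Let $X^*$ be an optimal solution. Lemma \ref{lem:costs} finds a $0$-stabilizer of cost at most
\[
c(X^*\cap M)+2|X^*|\leq\Bigl(1+\frac2q\Bigr)c(X^*\cap M)+\frac2p\,c(X^*\cap N).
\]

For the lower bound, take a colored digraph $H$ of width $g$ and let $D=D(H,m)$. Give cost $1$ to the ordinary private arcs and cost $q$ to all public arcs. In the private version, give cost $p$ to the special arcs. Put $m=\lceil(q+2)g/\min\{1,q\}\rceil$ if $q<\infty$. If $q=\infty$, put $m=2g$ and use only the private version. Any $m$ ordinary arcs then cost at least $2g$, and at least $(q+2)g$ when $q<\infty$.

If $H$ is rich, Lemma \ref{lem:complete} gives a $0$-stabilizer of cost $pg$ in the private version and of cost $qg$ in the public version.

Let $H$ be $\mu$-poor, and let $X$ be a $0$-stabilizer with fewer than $m$ ordinary arcs. Then $\sigma_N(D-X)=\sigma_E(D-X)\leq K$. By Lemma \ref{lem:sound}, $X$ contains at least $2(1-\mu)g$ ordinary private arcs, and in the public version it also contains $g$ special arcs. By the choice of $m$, every $0$-stabilizer therefore costs at least $2(1-\mu)g$ in the private version, and at least $qg+2(1-\mu)g$ in the public version.

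The two versions give the gaps $2(1-\mu)/p$ and $1+2(1-\mu)/q$. Lemma \ref{lem:colors} holds for every $\mu>0$, and the theorem follows.
\end{proof}

Finally, suppose that all players must stay. Removing all of $M$ always restores the core. So returning $\emptyset$ when the core is non-empty, and $M$ otherwise, is an $|E|$-approximation. The exponent cannot be improved.

\begin{theorem}\label{thm:public}
For every fixed $\xi\in(0,1)$, it is NP-hard to approximate the minimum size of a $0$-stabilizer $X\subseteq M$ in a directed unit-capacity network within the factor $|E|^{1-\xi}$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:colors} with $\mu=1/2$. Given $H$ of width $g$, let $Q>g$ be the number of arcs of $D(H,1)$, and put $m=Q^{\lceil2/\xi\rceil}$. Let $D$ be the public version of $D(H,m)$. It has $|E|\leq mQ$ arcs, so
\[
|E|^{1-\xi}\leq m^{1-\xi}Q\leq\frac mQ<\frac mg .
\]
If $H$ is rich, Lemma \ref{lem:complete} gives a $0$-stabilizer consisting of $g$ public arcs. Suppose that $H$ is $\frac12$-poor and that $X\subseteq M$ is a $0$-stabilizer with $|X|<m$. Then Lemma \ref{lem:sound} applies with $Y=\emptyset$ and gives $0\geq g/2$, a contradiction. So the minimum is at most $g$ in the first case and at least $m$ in the second.
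\end{proof}

\end{document}
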